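# How Much Sample Reuse Does Distributed SGD Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods evaluate a data point more than once in order to communicate less. We ask how much of this reuse is necessary. We consider $p$ workers that each make $\tau$ gradient queries per round on i.i.d. convex, Lipschitz and smooth losses, with no bound on the dimension. Let $n$ be the number of samples that the target accuracy requires, and let $\kappa$ be the condition number at that accuracy.

We prove that an algorithm with $R$ rounds and $Q$ repeated queries in total must satisfy $R(R+Q)=\Omega(\kappa)$, provided $R$ is smaller than $\sqrt{n/\tau}$ by a logarithmic factor. In this range we determine the optimal number of rounds for every $Q$, up to a constant factor and an additive $O(\log n)$. The case $Q=0$ gives an exponential gap between methods that reuse samples and methods that do not, which answers a question of Woodworth et al. (2018). For methods that make one pass over their data per round, with no limit on $Q$, we determine the optimal number of rounds in all parameter regimes, up to a logarithmic factor.

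## 1 Introduction

Many learning problems take the form

$$\min_{\|x\|\le B} f(x),\qquad f(x)=\mathbb E_z\,f_z(x), \tag{1}$$

where $f_z:\mathbb R^d\to\mathbb R$ is the loss on a random data point $z$. Throughout, each $f_z$ is convex and $G$-Lipschitz and has an $L$-Lipschitz gradient. For a target error $\epsilon$ we write

$$n=\frac{G^2B^2}{\epsilon^2},\qquad \kappa=\frac{LB^2}{\epsilon}.$$

Stochastic gradient descent (SGD) solves (1) with $O(n)$ samples and looks at each of them once. Ideally, $p$ workers would finish $p$ times sooner while rarely communicating.

De and Goldstein [1] proposed variance reduction (VR) as the way to achieve this. Their method, CentralVR, makes one pass over the local data per round and corrects each gradient with a stored gradient of the same data point. They observed linear scaling to hundreds of workers, and their analysis treats a single worker on a finite sum.

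Every correction of this kind evaluates a sample again. We ask whether these evaluations are needed, and how many. A count of oracle calls alone cannot answer this, because it does not distinguish a new sample from an old one.

### 1.1 Background

VR methods such as SVRG [2] and SAGA [3] use gradient estimates of the form

$$g=\nabla f_z(x)-\nabla f_z(y)+\bar g, \tag{2}$$

where $y$ is an earlier point and $\bar g$ estimates an average gradient. For a strongly convex finite sum, with $\kappa$ its condition number and $\tau$ samples per worker, accelerated distributed SVRG needs about $\sqrt{\kappa/\tau}$ rounds. Lee et al. [4] prove this, together with a lower bound for a restricted class of algorithms. Related distributed methods appear in [5, 6]. Jin et al. [7] study a different resource, the number of distinct samples used between full gradients.

The closest work is by Woodworth et al. [8], who study (1) under exactly our assumptions. Their lower bound is $\Omega\big(n/(p\tau)+\min\{\sqrt\kappa,n\}/\tau\big)$ rounds, with or without reuse. Without reuse, their best upper bound is $O\big(1+n/(p\tau)+\min\{\sqrt\kappa,n/\tau\}\big)$. With reuse, SVRG gives $\tilde O\big(1+n/(p\tau)+\kappa/\tau\big)$. They ask whether this difference reflects a real gap.

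Woodworth et al. [9] later proved the first upper bound optimal, up to logarithms, for general oracles with bounded variance. Their hard oracle is not the gradient of a smooth convex loss, so it does not settle the question. Novoselov et al. [10] recently studied these oracle models for interpolating problems, and they also leave open a separation between fresh and reused samples. Our hard instance for that separation does not interpolate, so their version of the question remains open.

### 1.2 Contributions

Let $Q$ be the total number of repeated queries, and put

$$\mathcal R=\sqrt{\frac{\kappa}{\tau}}+\frac{\kappa}{\sqrt\kappa+Q},\qquad \Lambda=\log_2(p\tau n).$$

- **A trade-off between rounds and reuse.** Every algorithm needs $\Omega\big(n/(p\tau)+\min\{\mathcal R,\sqrt{n/(\tau\Lambda)}\}\big)$ rounds (Theorem 2). A simple VR method needs $O(n/(p\tau)+\mathcal R+\log n)$ rounds (Theorem 1).
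- **An exponential gap.** For $G=L=B=1$ and $p=\tau=\lceil1/\epsilon\rceil$, VR needs $O(\log(1/\epsilon))$ rounds. Every method without reuse needs $\Omega(\epsilon^{-1/2})$ rounds (Corollary 1).
- **The price of linear scaling.** If total work is $O(n)$ and the number of rounds is at most a small multiple of $p/\Lambda$, then $R(R+Q)=\Omega(\kappa)$ (Corollary 2).
- **The limit of one pass per round.** For this class, which contains CentralVR-Sync, we give bounds that match up to a logarithmic factor for all parameters (Theorem 3).

The lower bounds are the main contribution. They hold for arbitrary randomized algorithms with unlimited message sizes. The algorithm is assembled from known parts, credited in Section 2.2.

**Table 1.** Optimal methods. Each round count omits a common term $n/(p\tau)+\log n$.

| Class of methods | Optimal method | Rounds | Tight when |
|---|---|---|---|
| No repeats | Accelerated minibatch SGD | $\sqrt\kappa$ | $n\ge\kappa\tau$ |
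| At most $Q$ repeats | Method of Theorem 1 | $\mathcal R$ | $n\ge\tau\Lambda\mathcal R^2$ |
| One pass per round | Algorithm 1 or one-worker SGD | $\min\{\sqrt{\kappa/\tau},\,n/\tau\}$ | always, up to a factor $O(\Lambda)$ |

## 2 Variance Reduction on a Budget

### 2.1 Communication Model

There are $p$ workers and $R\ge1$ rounds. In each round, each worker makes up to $\tau$ sequential queries. A query names a point $x\in\mathbb R^d$ and a sample $z$, and returns $f_z(x)$ and $\nabla f_z(x)$. It is one of two kinds:

- A *fresh* query draws a new independent sample.
- A *repeat* names a sample drawn before, either by the same worker or by any worker in an earlier round.

All information is shared after each round. The algorithm *has budget $Q$* if it never makes more than $Q$ repeats, summed over all workers and rounds. It is *$q$-pass* if no worker queries the same sample more than $q$ times within a round. Reuse across rounds is then unrestricted.

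An algorithm is *accurate* if, for every problem (1) in every dimension, it outputs $x_{\rm out}$ with $\|x_{\rm out}\|\le B$ and $\mathbb E f(x_{\rm out})-f^\star\le\epsilon$. Here $f^\star$ is the optimal value.

We assume $n\ge64$ and $\kappa\ge1$. After rescaling we take $B=\epsilon=1$, so that $G=\sqrt n$ and $L=\kappa$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Algorithm Overview

All workers estimate the gradient at an anchor $y$ from fresh samples. One worker then takes $m$ corrected steps of the form (2), each of which costs one repeat. The choice of $m$ sets the trade-off.

The momentum is that of Katyusha [11], in the simplified form of [12]. Accelerated VR with a noisy anchor gradient was studied in [13]. We control that noise with the stability argument of [14].

### 2.3 Algorithm Details

Let $\Pi$ be the projection onto the unit ball.

> **Algorithm 1** (inner length $m\le\tau$)
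>
> Set $y=u=0$. For $t=2^i$, with $i=\lfloor\log_2\sqrt n\rfloor,\dots,1,0$, set
> $$\theta=\min\Big\{\frac12,\sqrt{\frac{mt}{24\kappa}}\Big\},\qquad \eta=\frac{8\theta}{mt},\qquad b=\Big\lceil\frac{32\theta n}{t^2}\Big\rceil,$$
> and run the following epoch $\lceil2/\theta\rceil$ times.
>
> 1. The workers compute the mean $\bar g$ of $b$ fresh gradients at $y$.
> 2. In one round, worker 1 draws $z_1,\dots,z_m$ and stores each $\nabla f_{z_k}(y)$.
> 3. In the next round, worker 1 sets $u^0=u$ and, for $k=1,\dots,m$, computes
> $$x^k=(1-\theta)y+\theta u^{k-1},\qquad g^k=\nabla f_{z_k}(x^k)-\nabla f_{z_k}(y)+\bar g,\qquad u^k=\Pi(u^{k-1}-\eta g^k).$$
> 4. Set $y\leftarrow(1-\theta)y+\frac\theta m\sum_{k=1}^m u^k$ and $u\leftarrow u^m$.
>
> Output $y$.

The algorithm is 1-pass, and each epoch makes $m$ repeats.

## 3 Convergence Analysis

All proofs are in Section 6.

**Theorem 1.** *For every $Q\ge0$ there is an accurate 1-pass algorithm with budget $Q$ and*

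$$R\le C\Big(\frac n{p\tau}+\mathcal R+\log n\Big).$$

*It is either Algorithm 1 or accelerated minibatch SGD.*

**Remark on the budget.** Up to about $\sqrt\kappa$ repeats, the bound is that of minibatch SGD. The term $\mathcal R$ then falls like $\kappa/Q$. It stops improving at $Q\approx\sqrt{\kappa\tau}$, where one worker spends a constant fraction of its queries on repeats.

## 4 Lower Bounds

### 4.1 Limited Reuse

**Theorem 2.** *Every accurate algorithm with budget $Q$ satisfies*

$$R\ge c\left(\frac n{p\tau}+\min\Big\{\mathcal R,\sqrt{\frac n{\tau\Lambda}}\Big\}\right).$$

*For $Q=0$, the factor $\Lambda$ can be replaced by $1$.*

Thus, when $n\ge\tau\Lambda\mathcal R^2$, Theorem 1 is optimal up to a constant factor and its additive logarithm.

The lower bound in [9] concentrates all the noise on the next undiscovered direction. Smooth convex losses limit how quickly their noise can change with $x$, so we use additive noise instead. The loss is a chain whose next link becomes visible only at points well aligned with a hidden direction. One round of noisy gradients cannot produce such a point. A repeat can cancel the noise, but it advances only one of many independent chains, and only by one link.

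**Corollary 1.** *Let $G=L=B=1$, $\epsilon\le1/8$ and $p=\tau=\lceil1/\epsilon\rceil$. With reuse, $O(\log(1/\epsilon))$ rounds suffice. Without reuse, $\Omega(\epsilon^{-1/2})$ rounds are necessary.*

**Corollary 2.** *Suppose an accurate algorithm with budget $Q$ has total work $p\tau R\le An$. Then either $R\ge c\,p/(A\Lambda)$, or*

$$R(R+Q)\ge c\kappa\quad\text{and}\quad R^2\tau\ge c\kappa .$$

*Conversely, suppose $R\ge\log_2n$, $p\tau R\ge n$, $R(R+Q)\ge\kappa$ and $R^2\tau\ge\kappa$. Then $O(R)$ rounds suffice with budget $Q$.*

So among methods that scale linearly and use far fewer rounds than workers, only those that reuse samples can improve on accelerated minibatch SGD by more than a constant factor.

### 4.2 One Pass per Round

We now remove the budget and limit the number of local passes instead.

**Theorem 3.** *Every accurate $q$-pass algorithm satisfies*

$$R\ge c\left(\frac n{p\tau}+\frac1{q+\Lambda}\min\Big\{\sqrt{\frac\kappa\tau},\frac n\tau\Big\}\right).$$

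*Conversely, some accurate 1-pass algorithm has*

$$R\le C\left(\frac n{p\tau}+\min\Big\{\sqrt{\frac\kappa\tau},\frac n\tau\Big\}+\log n\right).$$

The lower bound allows gradient tables of any size and reuse over any number of rounds. In the worst case, these features improve on the better of Algorithm 1 and one-worker SGD by at most a logarithmic factor.

## 5 Conclusion

For smooth convex losses, sample reuse is necessary for linear scaling when there are far fewer rounds than both $p$ and $\sqrt\kappa$. In that range, order $\kappa/R$ repeats are necessary. They are also sufficient once $R$ is at least of order $n/(p\tau)+\sqrt{\kappa/\tau}+\log n$.

Our bounds for a given budget need not match when $\mathcal R>\sqrt{n/(\tau\Lambda)}$. For example, take $Q=0$, $\kappa\le n<\kappa\tau$ and many workers. We show that order $\sqrt{n/\tau}$ rounds are necessary, while the upper bound is of order $1+\min\{\sqrt\kappa,n/\tau\}$. We do not close this gap. Our hard instances also have very large dimension, and we make no claim for fixed $d$.

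## 6 Proofs of Technical Results

### 6.1 Lemmas

For a convex $\Gamma$-Lipschitz function $h$, let

$$h^\delta(x)=\min_{x'}\Big\{h(x')+\frac{\|x'-x\|^2}{2\delta}\Big\}$$

be its Moreau envelope, and call the minimizer $\hat x$ the *prox point*. We use these standard facts [15].

- The envelope is convex, $\Gamma$-Lipschitz and $1/\delta$-smooth.
- It satisfies $h-\delta\Gamma^2/2\le h^\delta\le h$.
- Its gradient is $(x-\hat x)/\delta\in\partial h(\hat x)$, so $\|x-\hat x\|\le\delta\Gamma$.

Two functions *agree at $x$* if they have the same value and gradient there.

**Lemma 1.** *Let $\hat h\le h$ be convex, and let $\hat x$ be the prox point of $\hat h$ at $x$. If $\hat h(\hat x)=h(\hat x)$, then $\hat h^\delta$ and $h^\delta$ agree at $x$.*

*Proof.* The point $\hat x$ also solves the minimization that defines $h^\delta(x)$, with the same value. ∎

**Lemma 2.** *Every accurate algorithm has $p\tau R\ge n/96$.*

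*Proof.* This is the classical argument [16]. Let $d=1$ and $f_z(x)=\sqrt n\,zx$, where $z\in\{-1,1\}$ has mean $\pm\rho$ and $\rho=4/\sqrt n\le1/2$.

An output of the wrong sign has error at least $4$. An accurate algorithm therefore identifies the sign of the mean with probability at least $3/4$. By Pinsker's inequality, the two laws of its samples have KL divergence at least $1/2$. Each sample contributes $\rho\ln\frac{1+\rho}{1-\rho}\le3\rho^2=48/n$. ∎

For a unit vector $v$ and $0<\gamma\le1/2$, define

$$\omega_v(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ \langle u,v\rangle\le\gamma\}.$$

This function is convex and 1-Lipschitz. It satisfies $\omega_v(v)=\gamma$ and $\omega_v(x)\ge\|x-\langle v,x\rangle v\|$. Given a second unit vector $v'$, define three versions of a *link*:

$$
\begin{aligned}
\check h(x,x')&=\|x\|+\gamma\|x'\|,\\
\hat h(x,x')&=\omega_v(x)+\gamma\|x'\|,\\
h(x,x')&=\max\{\hat h(x,x'),\ \langle v,x\rangle-\langle v',x'\rangle-4\delta\}.
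\end{aligned}
$$

The first uses neither vector, the second uses only $v$, and the third uses both. All three are nonnegative and convex, and their subgradients have norm at most $1$ in each argument.

**Lemma 3.**

1. *If $\langle v,x\rangle\le\frac12\|x\|$ and $|\langle v',x'\rangle|\le\gamma\|x'\|$, then $h^\delta$ and $\hat h^\delta$ agree at $(x,x')$.*
2. *If $\langle v,x\rangle\le\gamma\|x\|$, then $\hat h^\delta$ and $\check h^\delta$ agree at $(x,x')$.*
3. *For each of the three envelopes, the intercept of every tangent plane lies in $[-5\delta,0]$.*

*Proof.* (1) The first hypothesis gives $\langle v,x\rangle\le\omega_v(x)$. So $\langle v,x\rangle-\langle v',x'\rangle-\hat h$ is nonpositive at $(x,x')$. This difference is $2\sqrt2$-Lipschitz, and the prox point of $\hat h$ is within distance $\sqrt2\delta$. The difference is therefore at most $4\delta$ at the prox point, and Lemma 1 applies.

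(2) The envelope of the support function of a closed convex set $K$ equals $\max_{u\in K}\{\langle u,x\rangle-\frac\delta2\|u\|^2\}$, and its gradient is the maximizer. Over the unit ball, the maximizer is $u=x/\max\{\delta,\|x\|\}$. By hypothesis $\langle u,v\rangle\le\gamma$, so the extra constraint in $\omega_v$ changes nothing.

(3) Each link is a maximum of affine functions with intercept $0$ or $-4\delta$. Its supporting planes therefore have intercepts in $[-4\delta,0]$. Passing to the envelope subtracts $\frac\delta2\|g\|^2\le\delta$, where $g$ is the gradient. ∎

### 6.2 Proof of Theorem 1

Let $x^\star$ solve (1).

**One epoch.** Define

$$
\begin{aligned}
e&=\bar g-\nabla f(y), & \xi^k&=g^k-\nabla f(x^k)-e,\\
\bar x^k&=(1-\theta)y+\theta u^k, & D_k&=f(y)-f(x^k)-\langle\nabla f(x^k),y-x^k\rangle\ge0.
\end{aligned}
$$

The anchor error $e$ has mean zero, and $\mathbb E\|e\|^2\le n/b$. Given $e$ and the past, $\xi^k$ has mean zero. The standard inequality for smooth convex functions [17, Theorem 2.1.5], applied to each $f_z$, bounds its conditional second moment by $2\kappa D_k$.

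Smoothness gives

$$f(\bar x^k)\le f(x^k)+\theta\langle\nabla f(x^k),x^\star-u^{k-1}\rangle+\theta\langle g^k-\xi^k-e,\,u^k-x^\star\rangle+\frac{\kappa\theta^2}2\|u^k-u^{k-1}\|^2 .$$

Since $\theta(x^\star-u^{k-1})=(1-\theta)(y-x^k)+\theta(x^\star-x^k)$, the first two terms sum to at most $(1-\theta)(f(y)-D_k)+\theta f^\star$. The projection step and Young's inequality give

$$
\begin{aligned}
2\eta\langle g^k,u^k-x^\star\rangle&\le\|u^{k-1}-x^\star\|^2-\|u^k-x^\star\|^2-\|u^k-u^{k-1}\|^2,\\
-\theta\,\mathbb E\langle\xi^k,u^k-x^\star\rangle&=-\theta\,\mathbb E\langle\xi^k,u^k-u^{k-1}\rangle\le\tfrac12\mathbb E D_k+\kappa\theta^2\,\mathbb E\|u^k-u^{k-1}\|^2 .
\end{aligned}
$$

Our parameters satisfy $\theta\le1/2$ and $3\kappa\eta\theta\le1$. The terms in $D_k$ and $\|u^k-u^{k-1}\|^2$ therefore have nonpositive total coefficients and can be dropped.

To bound the term in $e$, let $\tilde u^k$ be the iterates with the same samples and $e=0$. Apart from the shift $-\eta e$, each update is a projected gradient step on a convex $\theta\kappa$-smooth function of $u$, so it is nonexpansive. Hence $\|u^k-\tilde u^k\|\le\eta m\|e\|$. Given the start of the epoch, $\tilde u^k$ is independent of $e$, so

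$$\mathbb E\langle e,x^\star-u^k\rangle=\mathbb E\langle e,\tilde u^k-u^k\rangle\le\eta mn/b.$$

Write $\Delta=\mathbb Ef(y)-f^\star$ and $V=\mathbb E\|u-x^\star\|^2\le4$. Averaging over $k$ and using convexity, the values after the epoch satisfy

$$\Delta^+\le(1-\theta)\Delta+\frac{\theta}{2\eta m}(V-V^+)+\frac{\theta\eta mn}{b}. \tag{3}$$

**One value of $t$.** Unroll (3) over $E=\lceil2/\theta\rceil$ epochs. The weights on the differences $V-V^+$ increase to $1$, so summation by parts bounds their weighted sum by $4$. If $\Delta\le2t$ at the start, then at the end

$$\Delta\le\frac{2t}{4}+\frac{2\theta}{\eta m}+\frac{\eta mn}{b}\le\frac t2+\frac t4+\frac t4=t .$$

Initially $\Delta\le\sqrt n\le2t$, so the output has $\Delta\le1$.

**Cost.** We have $E\le5+10\sqrt{\kappa/(mt)}$. Summing over $t$ gives at most $35(\log_2n+\sqrt{\kappa/m})$ epochs. An epoch takes at most $4+32\theta n/(t^2p\tau)$ rounds, and $E\theta\le3$. Hence

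$$R\le140\big(\log_2n+\sqrt{\kappa/m}\big)+\frac{128\,n}{p\tau}. \tag{4}$$

Let $m_0=\min\{\tau,\ Q/(70\log_2n),\ Q^2/(4900\kappa)\}$.

If $m_0\ge1$, take $m=\lfloor m_0\rfloor$. The number of repeats is at most $35m\log_2n+35\sqrt{\kappa m}\le Q$. Also $Q\ge\sqrt\kappa$, and

$$\sqrt{\kappa/m}\le C\Big(\sqrt{\kappa/\tau}+\kappa/Q+\sqrt{(\kappa/Q)\log n}\Big)\le C(\mathcal R+\log n).$$

If $m_0<1$, then $Q<70\max\{\log_2n,\sqrt\kappa\}$, and so $\sqrt\kappa\le C(\mathcal R+\log n)$. We then use Lan's accelerated SGD [18]. After $R$ steps with gradient variance $\sigma^2$, its expected error on the unit ball is $O(\kappa/R^2+\sigma/\sqrt R)$. With fresh minibatches of size $p\tau$, it needs $O(\sqrt\kappa+n/(p\tau))$ rounds and no repeats. ∎

### 6.3 Common Setup for the Lower Bounds

We may assume $R\le n$, since the claims are otherwise immediate. We fix the algorithm's random seed. We also draw in advance one potential fresh sample for each of the $p\tau R$ query slots.

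In each construction, $x$ consists of blocks $x_{a,j}\in\mathbb R^D$, for $a\le m$ and $j\le N$. The *hidden vectors* $v_{a,j}$ are independent and uniform on the unit sphere of $\mathbb R^D$. Put

$$\phi_{a,j}(x)=\langle v_{a,j},x_{a,j}\rangle,\qquad\alpha=\frac1{\sqrt{mN}},\qquad\beta=\frac8\alpha,\qquad x^\circ=(\alpha v_{a,j})_{a,j}.$$

Then $\|x^\circ\|=1$. Each proof shows that, with probability at least $1/2$,

$$f(x_{\rm out})-f(x^\circ)\ge\beta\alpha/2=4. \tag{5}$$

The expected error is then at least $2$ for some fixed choice of the hidden vectors, so the algorithm is not accurate.

We prove (5) through a *simulated run*, in which the answers use only some of the hidden vectors. On a good event, every simulated answer equals the true answer. By induction over the queries, the two runs then coincide. This is the usual hidden-direction method [8, 16, 19].

Call a point *blind* to $v$ if the computation that produced it has not used $v$. Replacing $v$ by an independent copy leaves such a point unchanged. The spherical cap bound [20, Lemma 2.2] states that

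$$\Pr\big(\langle v,x\rangle>\gamma\|x\|\big)\le e^{-D\gamma^2/2}\qquad\text{for fixed }x. \tag{6}$$

All parameters other than the noise variance are chosen independently of $D$, and we let $D\to\infty$. For any fixed $\gamma>0$, a union bound then gives the following with probability tending to $1$: every query point, prox point and output satisfies $|\phi_{a,j}(x)|\le\gamma\|x_{a,j}\|$ for every $v_{a,j}$ to which it is blind.

### 6.4 Proof of Theorem 2

We need two propositions. The first holds for any amount of reuse. It modifies the smoothed maximum of [8, 21], and it uses a norm term to handle distant queries, as in [22].

**Proposition 1.** *No algorithm with $8192\,\tau R^2\le\min\{\kappa,n\}$ is accurate.*

*Proof.* Let $m=4\tau$, $N=R+1$, $\delta=\alpha/(28N)$ and $\Gamma=\sqrt{2N}$. Write $\bar\phi_j=\frac1m\sum_a\phi_{a,j}$, and define

$$T_j=\frac1m\max_{|S|\le\tau}\sum_{a'\in S}(\phi_{a',j}-\delta),\qquad P_{a,j}=\sum_{i<j}(\bar\phi_i-\phi_{a,i})-\phi_{a,j}+T_j-2j\delta .$$

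The empty set is allowed, so $T_j\ge0$. Each $P_{a,j}$ is convex and $\Gamma$-Lipschitz, and $P_{a,j}(0)\le0$.

A sample is a uniform type $a\le m$, with loss $\beta h_a^\delta$, where

$$h_a(x)=\max\Big\{\max_jP_{a,j}(x),\ \Gamma(2\|x\|-3)\Big\}.$$

The squared Lipschitz constant is at most $4\Gamma^2\beta^2=2048\tau N^2\le n$. The smoothness is at most $\beta/\delta=896\tau N^2\le\kappa$.

*Simulation.* Consider a query of type $a$ in round $J$. Let $S_0$ be the set of types that the worker has queried in this round, including $a$, so that $|S_0|\le\tau$. Form $\hat h\le h_a$ by dropping all pieces with $j>J$ and restricting $T_J$ to subsets of $S_0$. Answer with $\beta\hat h^\delta$.

Let $\hat x$ be the prox point of $\hat h$. If $\|\hat x\|\ge3$, the norm term dominates and $h_a(\hat x)=\hat h(\hat x)$.

Otherwise, $\hat x$ is blind to $v_{a',j}$ whenever $j>J$, or $j=J$ and $a'\notin S_0$. On the good event, these coordinates have absolute value at most $\delta$. It follows that, at $\hat x$, the restriction does not change $T_J$, that $T_J\ge\bar\phi_J-\delta$, and that $T_j=0$ for $j>J$. So for $j>J$,

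$$P_{a,j}-P_{a,J}=(\bar\phi_J-T_J)+\sum_{J<i<j}(\bar\phi_i-\phi_{a,i})-\phi_{a,j}-2(j-J)\delta\le0 .$$

Again $h_a(\hat x)=\hat h(\hat x)$. By Lemma 1, the simulated answer is correct.

*The error.* The output is blind to every $v_{a,N}$. Averaging $P_{a,N}$ over $a$ cancels the sum over $i$, so

$$f(x_{\rm out})/\beta\ge-\delta-2N\delta-2\Gamma^2\delta\ge-7N\delta=-\alpha/4.$$

At $x^\circ$, every piece is at most $-\alpha+\alpha\tau/m=-3\alpha/4$, and the norm term is smaller. This proves (5). ∎

The second proposition is the main step. As in [19], it uses many independent copies of a chain.

**Proposition 2.** *Let $m$ be an integer with $1\le m\le\tau$ and $m\ge16Q/R$. Put $k=\tau$ if $m=1$, and $k=3\tau\Lambda/m$ otherwise. If*

$$2048\,mR^2\le\kappa\qquad\text{and}\qquad800^2\,mkR^2\le n,$$

*then no algorithm with budget $Q$ is accurate.*

*Proof.* Let $N=2R$, $\gamma=1/(32N)$ and $\delta=\gamma\alpha$.

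*Step 1: the losses.* Let $h_{a,j}$ be the link of Section 6.1 with $v=v_{a,j}$ and $v'=v_{a,j+1}$. Chain $a$ is the following function of $x_a=(x_{a,1},\dots,x_{a,N})$:

$$H_a(x)=-\phi_{a,1}(x)+\sum_{j=1}^{N-1}h_{a,j}^\delta(x_{a,j},x_{a,j+1}).$$

Each block appears in at most two terms. So $H_a$ is convex, $2\sqrt N$-Lipschitz and $2/\delta$-smooth.

A sample is $z=(a,\xi,\zeta)$. Its type $a$ is uniform, and $(\xi,\zeta)\in\mathbb R^{ND}\times\mathbb R$ has independent $\mathcal N(0,s^2)$ entries, with $s^2=576\beta^2k/D$. Its loss is

$$f_z(x)=\beta H_a(x)+\langle\xi,x_a\rangle+\zeta,\qquad\text{so that}\qquad f=\frac\beta m\sum_aH_a.$$

The smoothness is at most $2\beta/\delta=2048mR^2\le\kappa$.

To make the losses Lipschitz, condition $\xi$ on $\|\xi\|\le48\beta\sqrt{kN}$, which is twice its root mean square norm. By symmetry, this does not change $f$. The Lipschitz constant is then at most $50\beta\sqrt{kN}=800R\sqrt{mk}\le\sqrt n$. As $D\to\infty$, all $p\tau R$ unconditioned noises satisfy the bound with probability tending to $1$. We may therefore analyze unconditioned Gaussian noise.

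With probability at least $3/4$, no worker has more than $k$ slots of any one type in any round. This is trivial for $m=1$. Otherwise, use the bound $\Pr(X\ge k)\le2^{-k}$ for a binomial $X$ with $k\ge6\,\mathbb EX$ [23, Theorem 4.4]. We have $k\ge3\Lambda$, and there are at most $pRm\le2^\Lambda$ cases. We condition on types with this property and reveal them to the algorithm.

*Step 2: the simulation.* For $J\ge0$, define $H_a^{[J]}$ from $H_a$ as follows. Keep the links with $j<J$, use the version $\hat h$ for $j=J$, and use $\check h$ for $j>J$. If $J=0$, also drop the linear term. Then $H_a^{[J]}$ uses only the vectors $v_{a,j}$ with $j\le J$.

Each worker keeps a counter $J_a$ for each chain, initially $1$.

- A query of type $a$ is answered with $H_a^{[J_a]}$ in place of $H_a$, using the sample's own noise.
- After a repeat of type $a$, the worker increases its $J_a$ by $1$.
- After each round, every worker's $J_a$ is set to one plus the maximum of $J_a$ over the workers.

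If chain $a$ receives $Q_a$ repeats in total, every index used in an answer is at most $R+Q_a$.

By Lemma 3, the answer to a query $x$ at counter $J=J_a$ is correct if $J\ge N$. It is also correct if

$$\phi_{a,J}(x)\le\tfrac12\|x_{a,J}\|\qquad\text{and}\qquad|\phi_{a,j}(x)|\le\gamma\|x_{a,j}\|\quad\text{for all }j>J. \tag{7}$$

The query is blind to $v_{a,j}$ for $j>J$, so the second condition holds on the good event. The first needs an argument, because the worker has seen noisy answers that use $v_{a,J}$.

*Step 3: fresh samples reveal little.* Fix a worker, a round $r$, a query slot of that worker in round $r$, and a pair $(a,j)$. Let $\mathcal E$ be the event that, at this slot, the worker has $J_a=j$ and its query satisfies $\phi_{a,j}(x)>\frac12\|x_{a,j}\|$.

Two things rule out $\mathcal E$. One is that some counter $J_a$ reaches $j$ during an earlier round. The other is that this worker makes an earlier repeat of type $a$ with $J_a=j$. Stop the run as soon as either happens, without answering that repeat. Otherwise stop when the fixed query is chosen.

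In the stopped run, the only answers visible to the worker that use $v_{a,j}$ are its own fresh answers of type $a$ at counter $j$. Call these answers *exposed*. There are at most $k$ of them, and none of their samples has been repeated.

Let $\mathbb P_1$ be the joint law of the hidden vectors and the worker's view in this run. Let $\mathbb P_0$ be the law when the exposed answers use $H_a^{[j-1]}$ instead. Under $\mathbb P_0$, the view is independent of $v_{a,j}$. So (6) gives $\mathbb P_0(\mathcal E)\le e^{-D/8}$.

An answer is equivalent to the pair consisting of the gradient in chain $a$ and the intercept $f_z(x)-\langle\nabla f_z(x),x\rangle$. Given the hidden vectors and the past, an exposed pair is Gaussian with covariance $s^2I$ under both laws.

The functions $H_a^{[j]}$ and $H_a^{[j-1]}$ differ in at most two terms. Their gradients therefore differ by at most $4\sqrt2$. By Lemma 3, their intercepts differ by at most $10\delta\le1$. So the two Gaussian means are within $6\beta$ of each other.

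For a mean shift $\mu$, the Gaussian likelihood ratio has second moment $\exp(\|\mu\|^2/s^2)$. All other answers have the same conditional law under $\mathbb P_0$ and $\mathbb P_1$. Successive conditioning gives

$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le\exp\Big(\frac{36\beta^2k}{s^2}\Big)=e^{D/16}.$$

By Cauchy–Schwarz, $\mathbb P_1(\mathcal E)\le\big(e^{-D/8}e^{D/16}\big)^{1/2}=e^{-D/32}$. A union bound shows that all simulated answers are correct with probability tending to $1$.

*Step 4: the error.* At $x^\circ$, each link has $h_{a,j}=2\gamma\alpha=2\delta$. Thus

$$f(x^\circ)/\beta\le-\alpha+2N\delta.$$

Each smoothed link is nonnegative and is at least $\phi_{a,j}-\phi_{a,j+1}-5\delta$. Telescoping the links before index $j$ gives

$$H_a(x)\ge-\phi_{a,j}(x)-5N\delta\qquad\text{for every }j\le N. \tag{8}$$

Now take $x=x_{\rm out}$, and let $\mathcal A=\{a:Q_a\ge R\}$. Then $|\mathcal A|\le Q/R\le m/16$.

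- For $a\in\mathcal A$, averaging (8) over $j$ gives $H_a(x)\ge-\|x_a\|/\sqrt N-5N\delta$.
- For $a\notin\mathcal A$, we have $R+Q_a<N$, so the output is blind to $v_{a,N}$. Then (8) gives $H_a(x)\ge-\gamma\|x_a\|-5N\delta$.

Since $\sum_a\|x_a\|^2\le1$, Cauchy–Schwarz yields

$$f(x_{\rm out})/\beta\ge-\frac{\sqrt{|\mathcal A|}}{m\sqrt N}-\frac\gamma{\sqrt m}-5N\delta\ge-\frac\alpha4-6N\delta .$$

As $N\delta=\alpha/32$, the gap to $f(x^\circ)$ is at least $\beta\alpha/2$. For large $D$, this holds with probability at least $1/2$, which proves (5). ∎

**Completing the proof of Theorem 2.** Lemma 2 gives the term $n/(p\tau)$. Proposition 1 gives

$$R\ge c\min\{\sqrt{\kappa/\tau},\sqrt{n/\tau}\}.$$

It remains to show that $R\ge c\sqrt{n/(\tau\Lambda)}$ or $R(R+Q)\ge c\kappa$. The latter implies $R\ge c\kappa/(\sqrt\kappa+Q)$, after adjusting $c$.

Let $m=\max\{1,\lceil16Q/R\rceil\}$.

- If $m\le\tau$, one of the two displayed conditions in Proposition 2 must fail. Since $mk\le3\tau\Lambda$ and $mR^2\le R^2+16QR$, the claim follows.
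- If $m>\tau$, then $16QR>\tau R^2$, and the claim follows from Proposition 1.

When $Q=0$ we have $m=1$ and $mk=\tau$, so the factor $\Lambda$ does not appear. ∎

**Proof of the corollaries.** For Corollary 1, substitute $n=\epsilon^{-2}$ and $\kappa=\epsilon^{-1}$. Apply (4) with $m=\tau$, and Theorem 2 with $Q=0$.

For Corollary 2, the work bound gives $n/\tau\ge pR/A$. If the second term attains the minimum in Theorem 2, then $R\ge c\,p/(A\Lambda)$. Otherwise $R\ge c\mathcal R$, which gives both displayed inequalities. For the converse, the hypotheses imply $\mathcal R\le3R$, and Theorem 1 applies. ∎

### 6.5 Proof of Theorem 3

For the upper bound, take the better of two methods. One is Algorithm 1 with $m=\tau$, which satisfies (4). The other is averaged projected SGD on one worker, which has error $O(\sqrt{n/T})$ after $T$ fresh samples [16] and so needs $O(1+n/\tau)$ rounds.

For the lower bound, let

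$$m=4\tau,\qquad w=4(q+\lceil\Lambda\rceil+1),\qquad N=Rw+1,\qquad\delta=\frac{\alpha}{14N}.$$

A sample is a list $z=(a_1,\dots,a_N)$ of independent uniform labels in $\{1,\dots,m\}$. Its loss is $\beta h_z^\delta$, where

$$h_z(x)=\max\Big\{\max_j\big(-\phi_{a_j,j}(x)-4j\delta\big),\ 2\|x\|-3\Big\}.$$

The squared Lipschitz constant is at most $4\beta^2=1024\tau N$, and the smoothness is at most $\beta/\delta=448\tau N^2$.

We show that the algorithm is not accurate if these two quantities are at most $n$ and $\kappa$, respectively. An accurate algorithm therefore has $N\ge c\min\{n/\tau,\sqrt{\kappa/\tau}\}$. Together with Lemma 2, this proves the theorem.

**The simulation.** Round $r$ has the window $W=\{(r-1)w+1,\dots,rw\}$. Each worker starts the round with an empty set $O$ of *open* pairs.

When the worker queries $z$, find the least $J\in W$ with $(a_J,J)\notin O$, and open this pair. If there is no such $J$, declare *overflow* and stop. Form $\hat h\le h_z$ by keeping the norm term, all pieces before the window, and the pieces whose pair is open. Answer with $\beta\hat h^\delta$.

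**Overflow is unlikely.** Fix a round, a worker and a sample $z$. Condition on everything except the labels of $z$ in $W$, which earlier rounds have not used. The worker's run learns about an undisclosed label $a_j$ in only two ways.

- It compares $a_j$ with the open labels at index $j$. At most $\tau$ distinct values are ever compared.
- It opens $a_j$ through a query on $z$. This happens for at most $q$ indices.

We generate these labels as they are needed. Draw independent uniform ranks $\rho_j\in\{1,\dots,m\}$, and let the $\rho_j$-th distinct value compared with $a_j$ be the match. If $a_j$ is opened first, draw it uniformly from the values not yet compared. This gives the correct distribution.

A match at index $j$ requires $\rho_j\le\tau$, which has probability $1/4$. Overflow at $z$ requires at least $w-q\ge3w/4$ matches. Its probability is therefore at most $2^w4^{-3w/4}=2^{-w/2}$. There are at most $(p\tau R)^2\le2^{2\Lambda}$ choices of round, worker and sample. So overflow has total probability at most $1/16$.

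**The answers are correct.** Let $x$ be the query and $\hat x$ the prox point of $\hat h$. If $\|\hat x\|\ge3$, the norm term dominates. Otherwise $\|x\|\le4$, since $\|x-\hat x\|\le2\delta$.

The query $x$ is blind to the newly opened vector. On the good event, $\phi_{a_J,J}(x)\le\delta$, and hence $\phi_{a_J,J}(\hat x)\le3\delta$.

Every omitted piece has an index $j>J$, and $\hat x$ is blind to its vector. Its value at $\hat x$ is therefore at most

$$\delta-4j\delta\le-3\delta-4J\delta\le-\phi_{a_J,J}(\hat x)-4J\delta.$$

In both cases $h_z(\hat x)=\hat h(\hat x)$, and Lemma 1 applies.

**The error.** The output is blind to every $v_{a,N}$. Hence

$$f(x_{\rm out})/\beta\ge-\delta-4N\delta-2\delta\ge-7N\delta=-\alpha/2,$$

while $f(x^\circ)/\beta\le-\alpha$. This proves (5). ∎
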